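\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{A Sharp Occam Bound for Predictive Coding:\\
Generalization from Codelength at Any Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prada, Matsumoto, Zekri and Mali proposed that the risk of a predictive coding (PC) network is at most its empirical two-part codelength, up to a confidence term of order $1/N$. Their theorem concerns countable classes and is false as stated. We determine what replaces it for PC networks with real weights. Let $S$ be the sum of the squared weights, which is the codelength under a Gaussian prior, plus the output dimension. When pre-activations are bounded on the training sample, the PC energy, truncated at one, satisfies $R\le(1+\eta)\hat R+\widetilde O(S^2/(\eta^2N))$ for all $\eta\in(0,1]$. The bound holds for all $1$-Lipschitz activations vanishing at zero. It contains no depth, hidden width, input dimension or product of layer norms. A ReLU construction with two hidden layers matches it jointly in $S$, $\eta$ and $N$, up to a factor $N^{o(1)}$. The worst-case generalization gap is therefore $(S^2/N)^{1/3}$ up to such a factor. We also recover the proposed guarantee for PC sweeps, with a factor $1+\eta$, once the weight decay is of order $N^{-1/2}$ up to logarithms.
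\end{abstract}

\section{Introduction}

A deep network may have far more weights than training examples, so a useful generalization bound must measure something other than their number. The \emph{Minimum Description Length} (MDL) principle \cite{rissanen} suggests the length of a code for the model. Under a Gaussian prior this length is, up to scale and an additive constant, the sum of the squared weights. This is the quantity that weight decay controls.

\emph{Predictive coding} (PC) \cite{rao} trains a network by lowering a sum of layerwise prediction errors, first over the hidden activities and then over the weights. The resulting energy differs from the feedforward loss used by backpropagation (BP). Its landscape \cite{saddles} and its infinite-size limits \cite{limits} have been studied. Here we ask how well it generalizes.

\textbf{From Codelength to Risk: What Is Missing.}
Prada et al.\ \cite{prada} connected PC with MDL. For a countable class with codelengths $L(\theta)$ and a loss in $[0,1]$, their main theorem asserts that, with probability $1-\delta$,
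\begin{equation}\label{eq:source}
R(\theta)\le \hat R(\theta)+\frac{L(\theta)+\ln(2/\delta)}{N}\qquad\text{for all }\theta .
\end{equation}
They deduce that the risk after a PC sweep is controlled by the codelength before it. Inequality \eqref{eq:source} is false (Section~\ref{sec:background}). The classical valid form is $R\le(1+\eta)\hat R+O((L(\theta)+\ln(1/\delta))/(\eta N))$ \cite{mcallester}. This does not cover real weights with $L(\theta)\propto\sum_l\|\theta_l\|_F^2$, the intended application, and quantizing each weight brings back the parameter count.

Norm-based bounds for the feedforward map \cite{bft,nbs,grs,magen} involve products of layer norms. See also \cite{recent} for recent work under joint Frobenius and operator norm constraints. The closest result to ours is due to Wei and Ma \cite{weima}. Their all-layer margin is, like the PC energy, a minimum over perturbations of all layers. They observed that such a minimum is Lipschitz in the layer maps, so that the complexities of the layers add. A layer of width $d$ then costs about $\min\{\sqrt d\,\|\theta_l\|_F,\|\theta_l\|_{1,1}\}$, which the codelength does not control. We know of no earlier valid size-independent bound for the PC energy that is polynomial in the codelength.

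\textbf{We prove that the Gaussian codelength controls the generalization of the PC energy at every network size, and we find the optimal exponents.}

\medskip\noindent\textbf{Summary of Contributions.} Write $S=d_L+\sum_l\|\theta_l\|_F^2$, where $d_L$ is the output dimension. Let $B\ge1$ bound the norm of each layer's pre-activation on the training sample.

\begin{tcolorbox}[colback=blue!4!white,colframe=blue!60!black,title=\textbf{Main Results}]
\begin{itemize}[leftmargin=*,label=$\star$]
\item \textbf{Size-Independent Occam Bound (Theorem~\ref{thm:main}).} For all real weights and all $\eta\in(0,1]$,
\[
\boxed{R\le(1+\eta)\hat R+\widetilde O\Big(\frac{B^2S^2}{\eta^2N}\Big)+O\Big(\frac{\ln(1/\delta)}{\eta N}\Big)}
\]
\item \textbf{A Certificate for PC Sweeps (Theorem~\ref{thm:sweep}).} With weight decay of order $B/(\eta\sqrt N)$, up to logarithms, every iterate has risk at most $(1+\eta)$ times its codelength per example, plus the confidence term.
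\item \textbf{Matching Lower Bound (Theorem~\ref{thm:lower}).} The term $S^2/(\eta^2N)$ is necessary up to $N^{o(1)}$. In particular, neither a term linear in $S$ nor a uniform rate $N^{-1/2}$ is possible.
\end{itemize}
\end{tcolorbox}

\section{Background and Motivation}\label{sec:background}

\noindent\textbf{Predictive Coding Networks.}
Fix a depth $L$ and widths $d_0,\dots,d_L$, and let $\theta_l\in\R^{d_l\times d_{l-1}}$. Each unit has a $1$-Lipschitz activation that vanishes at $0$. Different units may have different activations, and $f$ denotes their coordinatewise application. An example is a pair $(x,y)$ with $\|x\|\le1$ and $y\in\R^{d_L}$. A \emph{state} for it is a tuple $\mathbf x=(x_0,\dots,x_L)$ with $x_0=x$ and $x_L=y$. The energy of a state, and the energy after inference, are
\[
\F(\theta,\mathbf x)=\sum_{l=1}^L\|e_l\|^2,\quad e_l=x_l-f(\theta_lx_{l-1}),
\qquad E(\theta;x,y)=\min_{\mathbf x}\F(\theta,\mathbf x).
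\]

\noindent\textbf{The Two-Part Code.}
Up to a constant, $\F$ is the negative log-likelihood of a state under layerwise Gaussian conditionals. Given states $X=(\mathbf x^{(1)},\dots,\mathbf x^{(N)})$ for the training examples, set
\[
S(\theta)=d_L+\sum_{l}\|\theta_l\|_F^2,\qquad
\hat C(\theta,X)=\frac1N\sum_i\F(\theta,\mathbf x^{(i)})+\alpha S(\theta).
\]
Up to a constant, $\hat C$ is the two-part objective of \cite{prada} for a Gaussian prior of variance $1/(2\alpha N)$.

\medskip\noindent\textbf{Motivation.}
To see that \eqref{eq:source} fails, take a single model that gives probabilities $0.4$ and $0.6$ to two equally frequent outcomes. Its log-loss lies in $[0,1]$ and $L(\theta)=0$. By the central limit theorem, $R-\hat R>\ln(2/\delta)/N$ with probability tending to $1/2$. The proof in \cite{prada} discards the variance term of Bernstein's inequality. A correct bound of order $1/N$ thus needs a multiplier on $\hat R$. To apply to real weights, it also needs a code whose length ignores the size of the network. We construct such a code for the energy function itself.

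\section{Theoretical Foundation: Short Codes for the PC Energy}

\begin{definition}[Risks and Activity Level]
Let $(x^{(i)},y^{(i)})$, $i\le N$, be drawn independently from a distribution $\mathcal D$. For weights $\theta$ and any training states $X$, put
\[
R(\theta)=\E_{\mathcal D}\min\{1,E(\theta;x,y)\},\qquad
\hat R(\theta,X)=\frac1N\sum_i\min\{1,\F(\theta,\mathbf x^{(i)})\},
\]
and $B(\theta,X)=\max\{1,\max_{i,l}\|\theta_lx^{(i)}_{l-1}\|\}$.
\end{definition}

The truncation provides the loss range $[0,1]$ assumed in \cite{prada}. If inference is exact, $\hat R$ is the usual empirical risk.

\paragraph{Notation.}
The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $O(\cdot)$ hides universal constants. For an integer $H\ge1$, let $\|v\|_{(H)}$ be the Euclidean norm of the $H$ entries of $v\in\R^m$ of largest magnitude (all entries if $m\le H$). This norm has two elementary properties.
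\begin{enumerate}[label=(N\arabic*)]
\item There is a set $Y_m$ of at most $(5m)^H$ unit vectors, each with at most $H$ nonzero entries, such that $\|v\|_{(H)}\le2\max_{\zeta\in Y_m}\langle\zeta,v\rangle$. (Take a $\frac12$-net on each support.)
\item If $\|v\|_{(H)}\le t$, then $v=v'+v''$ with $\|v'\|\le t$ and $\|v''\|_\infty\le t/\sqrt H$. (Separate the $H$ largest entries.)
\end{enumerate}
Let $Q$ be a set of \emph{probes} with $|Q|\le\exp(H)$. The distance between maps $g,g':Q\to\R^m$ is $\max_q\|g(q)-g'(q)\|_{(H)}$. Elements of a cover need not belong to the class covered.

The first lemma adapts Zhang's covering argument by mistake bounds \cite{zhang}.

\begin{lemma}[Linear Maps]\label{lem:linear}
Fix $v:Q\to\R^p$. Call $M\in\R^{m\times p}$ \emph{$\beta$-local for $v$} if each row is supported on an interval $I$ of coordinates with $\max_q\|v_I(q)\|\le\beta$. The maps $q\mapsto Mv(q)$, with $M$ $\beta$-local and $\|M\|_F^2\le F$, have a $t$-cover of log-size $O(HF\beta^2t^{-2}\ln(2mp))$.
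\end{lemma}

\begin{proof}
Let $I_\mu$ be the interval of row $\mu$. For $q\in Q$ and $\zeta\in Y_m$, let $\Phi_{q,\zeta}$ be the matrix with rows $\zeta_\mu v_{I_\mu}(q)$, extended by zeros. Then $\|\Phi_{q,\zeta}\|_F\le\beta$. Start from $\tilde M=0$. While some pair satisfies
\[
\langle M-\tilde M,\Phi_{q,\zeta}\rangle=\langle\zeta,(M-\tilde M)v(q)\rangle>t/2,
\]
add $t\Phi_{q,\zeta}/(2\beta^2)$ to $\tilde M$. Each step lowers $\|M-\tilde M\|_F^2$ by at least $t^2/(4\beta^2)$, so there are at most $4F\beta^2/t^2$ steps. At the end, $\tilde Mv$ is within $t$ of $Mv$ by (N1). A step is specified by $q$, $\zeta$ and at most $H$ intervals, which leaves $\exp(O(H\ln(2mp)))$ choices.
\end{proof}

The central estimate says that a strongly contracting network is hardly more expensive to describe than a linear map.

\begin{definition}[Contracting Systems]\label{def:system}
Fix $Q\subset\R^p$ and parameters $\beta,F,\kappa,m$. A \emph{system} has any number of layers, of any widths, with any $1$-Lipschitz activations vanishing at $0$. It splits the coordinates of $\R^p$ into consecutive, possibly empty, intervals, so that $q=(q_1,q_2,\dots)$ and $\|q_l\|\le\beta$ on $Q$. It computes
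\[
u_1=A_1q_1,\qquad u_l=A_lq_l+\kappa T_lf(u_{l-1}).
\]
Stacking the layers, we write $u=Aq+\kappa Tw$ and $w=f(u)$. A \emph{readout} is a matrix $G$ with at most $m$ rows, each supported on one layer. Each of $A,T,G$ must have operator norm at most $1$ and squared Frobenius norm at most $F$. Let $\mathcal G$ be the class of all resulting maps $q\mapsto Gw(q)$, padded with zeros to $\R^m$.
\end{definition}

\begin{lemma}[Codes for Contracting Systems]\label{lem:system}
There is a universal $c_0\in(0,\frac12]$ with the following property. Let $Z$ be a sufficiently large integer, and put $\lambda=\ln Z$, $\kappa=c_0\lambda^{-3}$ and $m=Z^9$. Suppose $p,H,\beta\le Z$ and $1\le F\le H$. Then for every $\varepsilon\ge1/Z$, the class $\mathcal G$ has an $\varepsilon$-cover of log-size $O(\lambda^8HF\beta^2/\varepsilon^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:system}. Inference ranges over exponentially many probes, so the linear dependence on $H$ is essential for the final exponents.

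We now reduce a PC network to such a system. Take $N$ large and $Z=N^4$, with $\lambda,\kappa$ as in Lemma~\ref{lem:system}. Fix numbers $B,S\in[1,N]$. Let $P_l$ be the orthogonal projection onto the right singular vectors of $\theta_l$ with singular value above $\kappa$. Define
\begin{equation}\label{eq:EB}
E_B=(\|\theta_1P_1x\|-B)_+^2+\min\big\{\F(\theta,\mathbf x):\ \|\theta_lP_lx_{l-1}\|\le B\text{ for }2\le l\le L\big\},
\end{equation}
and let $\psi_\theta(x,y)=\min\{1,\sqrt{E_B}\}$. Since $E_B\ge E$ and $\|\theta_lP_lv\|\le\|\theta_lv\|$,
\begin{equation}\label{eq:sandwich}
R(\theta)\le\E\psi_\theta^2,\qquad
\frac1N\sum_i\psi_\theta(x^{(i)},y^{(i)})^2\le\hat R(\theta,X)\quad\text{if }B(\theta,X)\le B.
\end{equation}
For $0<\sigma\le\kappa$, define $\Pi_l$ like $P_l$ with threshold $\sigma$. Let $E_B^\sigma$ be \eqref{eq:EB} with the further constraint that $e_{l-1}$ lie in the range of $\Pi_l$ for $2\le l\le L$. This constraint costs little at any depth, because an error that the next layer barely sees can be postponed.

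\begin{lemma}[Postponing Prediction Errors]\label{lem:defer}
$E_B\le E_B^\sigma\le E_B/(1-\sigma^2)$.
\end{lemma}

\begin{proof}
Only the second inequality needs proof. Take a feasible state $\mathbf x$. Put $\Pi_{L+1}=I$ and $x_0'=x_0$, and define recursively
\[
v_l=x_l-f(\theta_lx'_{l-1}),\qquad x_l'=f(\theta_lx_{l-1}')+\Pi_{l+1}v_l .
\]
The difference $s_l=x_l-x_l'=(I-\Pi_{l+1})v_l$ satisfies $s_L=0$, and $P_{l+1}s_l=0$ for $l<L$. Hence $\mathbf x'$ is feasible for $E_B^\sigma$. With $s_0=0$, we have $\|v_l\|\le\|e_l\|+\sigma\|s_{l-1}\|$. By Cauchy--Schwarz,
\[
\|e_l'\|^2=\|v_l\|^2-\|s_l\|^2\le\frac{\|e_l\|^2}{1-\sigma^2}+\|s_{l-1}\|^2-\|s_l\|^2 .
\]
Summing over $l$ completes the proof.
\end{proof}

\begin{lemma}[Codes for the Energy]\label{lem:entropy}
Fix any $N$ examples and let $N^{-2}\le\varepsilon\le\gamma\le1$. In the supremum norm on these examples, the class $\{\min\{\psi_\theta,\gamma\}:S(\theta)\le S\}$ has an $\varepsilon$-cover of log-size $O(\lambda^{21}B^2S^2\gamma/\varepsilon^3)$.
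\end{lemma}

\begin{proof}
Put $t=\varepsilon/6$, $\sigma^2=\kappa^2t/\gamma$ and $\psi^\sigma_\theta=\min\{1,\sqrt{E_B^\sigma}\}$. Lemma~\ref{lem:defer} gives $\psi_\theta\le\psi_\theta^\sigma\le(1+\sigma^2)\psi_\theta$. After truncation at $\gamma$ the two functions differ by at most $t$. It therefore suffices to describe $\psi_\theta^\sigma$ to accuracy $5t$.

\step{(i) Coordinates for inference.}
Write $\theta_lP_l=U_l\Sigma_lV_l^\top$ in reduced singular value form. Write $\Pi_l-P_l=V_l'V_l'^\top$, where $V_l'$ has orthonormal columns. For a state feasible for $E_B^\sigma$, set
\[
b_l=\Sigma_lV_l^\top x_{l-1}\ \ (l\ge1),\qquad a_l=V_l'^\top e_{l-1}\ \ (l\ge2),\qquad a_1=x .
\]
Then $\|b_l\|=\|\theta_lP_lx_{l-1}\|$, and the pre-activations $u_l=\theta_lx_{l-1}$ obey
\begin{equation}\label{eq:cut}
u_1=U_1b_1+\theta_1(I-P_1)a_1,\qquad
u_l=U_lb_l+\theta_lV_l'a_l+\theta_l(I-P_l)f(u_{l-1}).
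\end{equation}
The hidden errors are $e_{l-1}=V_l'a_l+V_l(\Sigma_l^{-1}b_l-V_l^\top f(u_{l-1}))$. Conversely, these formulas produce a feasible state from any $z=(b_l,a_l)_{l\ge2}$ with all $\|b_l\|\le B$. The vector $(b_1,z)$ has one coordinate for each singular value above $\sigma$, at most, so its dimension is at most $S/\sigma^2$. We express $a_1$ in an orthonormal basis of the span of the $N$ inputs.

For $q=(b_1,a_1,z)$, define $u$ by \eqref{eq:cut} and put
\begin{align*}
g(q)&=\big(V_2^\top f(u_1),\dots,V_L^\top f(u_{L-1}),f(u_L)\big),\\
\Psi_i(q)^2&=(\|b_1\|-B)_+^2+\sum_{l\ge2}\|a_l\|^2
+\big\|(\Sigma_2^{-1}b_2,\dots,\Sigma_L^{-1}b_L,y^{(i)})-g(q)\big\|^2 .
\end{align*}
Let $K$ be the set of $z$ with all $\|b_l\|\le B$ and $\sum_{l\ge2}\|a_l\|^2\le1$. Let $\bar b^{(i)}$ be the projection of $\Sigma_1V_1^\top x^{(i)}$ onto the ball of radius $B+1$. Then
\begin{equation}\label{eq:decode}
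\psi^\sigma_\theta(x^{(i)},y^{(i)})=\min\Big\{1,\ \min_{z\in K}\Psi_i(\bar b^{(i)},x^{(i)},z)\Big\}.
\end{equation}
Indeed, if the projection moves the point, both sides equal $1$.

\step{(ii) The probes.}
Record the dimension of $b_1$ and the ordered list of nonzero pairs $(\dim b_l,\dim a_l)$, $l\ge2$. There are $\exp(O(S/\sigma^2))$ possible records, whatever $L$ is, and the record determines $K$. Let $Q$ consist of all $(b_1,x^{(i)},z)$ such that $\|b_1\|\le B+1$, $z\in K$, and $(b_1,z)$ has coordinates in $Z^{-2}\mathbb Z$. Then $|Q|\le NZ^{3S/\sigma^2}\le\exp(H)$ for $H=\lceil4\lambda S/\sigma^2\rceil$.

Equations \eqref{eq:cut} form a system with $q_l=(b_l,a_l)$, $T_l=\theta_l(I-P_l)/\kappa$, $\beta=B+2$ and $F=S/\kappa^2$. Here $\|A_l\|\le1$ because its two blocks have orthogonal ranges. The Frobenius bounds follow from $\operatorname{rank}P_l\le\|\theta_lP_l\|_F^2/\kappa^2$. The map $g$ is given by a readout with at most $F\le H$ rows, so $\|\cdot\|_{(H)}$ is the Euclidean norm on its coordinates. For large $N$ we have $p,H,\beta\le Z$ and $t\ge1/Z$.

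\step{(iii) The description.}
Lemma~\ref{lem:system} describes $g$ on $Q$ to accuracy $t$, at cost
\[
O(\lambda^8HF\beta^2/t^2)=O(\lambda^{21}B^2S^2\gamma/\varepsilon^3).
\]
Lemma~\ref{lem:linear} describes all the vectors $\Sigma_1V_1^\top x^{(i)}$ to accuracy $t$, at cost $O(\lambda HS/t^2)$. We project these approximations onto the ball of radius $B+1$ and round them toward zero to the grid. We also round the diagonal entries of the $\Sigma_l^{-1}$, which lie in $(0,1/\kappa)$, to the grid, at cost $O(\lambda F)$.

Now evaluate \eqref{eq:decode} from these data, minimizing over grid points of $K$. The map $g$ is $2$-Lipschitz, since $\|u(q)-u(q')\|\le\|q-q'\|+\kappa\|u(q)-u(q')\|$. Hence $\Psi_i$ is $3$-Lipschitz in $b_1$ and $O(1/\kappa)$-Lipschitz in $z$. Rounding toward zero preserves $K$, and all roundings together change $\Psi_i$ by $O(N^{-5})\le t$. The total error is at most $t+3t+t$.
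\end{proof}

The last ingredient converts this entropy estimate into a risk bound. It is proved in Appendix~\ref{app:chain}.

\begin{lemma}[Localized Concentration]\label{lem:chain}
Let $N$ be large and $\Lambda\ge\ln N$. Consider a class of functions $\psi$ with values in $[0,1]$. Suppose that on any $N$ points, and for $N^{-2}\le\varepsilon\le\gamma\le1$, the functions $\min\{\psi,\gamma\}$ have a supremum-norm $\varepsilon$-cover of log-size at most $\Lambda\gamma/\varepsilon^3$. Fix $\eta\in[1/N,1]$, and write $\psi_i$ for the value at the $i$th sample point. With probability at least $1-\delta$, every $\psi$ satisfies
\[
\E\psi^2\le\frac{1+\eta}N\sum_i\psi_i^2+O\Big(\frac{\Lambda\ln N}{\eta^2N}+\frac{\ln(1/\delta)}{\eta N}\Big).
\]
\end{lemma}

We apply this lemma only to classes that are jointly Borel in $\theta$ and the example, so all suprema are universally measurable.

\subsection{From Short Codes to Generalization: The Occam Bound for PC}

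\begin{theorem}[Size-Independent Occam Bound]\label{thm:main}
There is a universal constant $c$ such that the following holds for every architecture, every $\mathcal D$, every $N\ge3$ and every $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all weights $\theta$, all training states $X$ and all $\eta\in(0,1]$,
\[
R(\theta)\le(1+\eta)\hat R(\theta,X)
+\frac{c\,B(\theta,X)^2S(\theta)^2\ln^{22}N}{\eta^2N}+\frac{c\ln(1/\delta)}{\eta N}.
\]
\end{theorem}

\begin{proof}
Since $R\le1$, we may assume that $N$ is large and that $B(\theta,X)$, $S(\theta)$ and $1/\eta$ are at most $\sqrt N$. For each triple $(B,S,1/\eta)$ of powers of two in $[1,N]$, apply Lemma~\ref{lem:chain} to $\{\psi_\theta:S(\theta)\le S\}$. Lemma~\ref{lem:entropy} allows $\Lambda=O(B^2S^2\ln^{21}N)$. A union bound over the $O(\ln^3N)$ triples adds $O(\ln\ln N/(\eta N))$, which the middle term absorbs. Round $B(\theta,X)$, $S(\theta)$ and $1/\eta$ up to powers of two and use \eqref{eq:sandwich}.
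\end{proof}

\paragraph{Interpretation.}
The right-hand side can be evaluated from the weights and the training states that the algorithm has reached. Inference need not have converged, and nothing is assumed about hidden activities on test data. Put $D=B^2S^2\ln^{22}N/N$. For fixed $\delta$, optimizing $\eta$ gives
\begin{equation}\label{eq:opt}
R-\hat R=O\big(\hat R^{2/3}D^{1/3}+D\big).
\end{equation}
Up to logarithms, the rate is $1/N$ when the training energy vanishes and $N^{-1/3}$ in general.

\subsection{A Codelength Certificate for Layerwise Predictive Coding}

Call $(\theta^{(t)},X^{(t)})_{t\ge0}$ a \emph{PC run} if $\hat C_t=\hat C(\theta^{(t)},X^{(t)})$ is nonincreasing. This includes the exact layerwise sweeps of \cite{prada}, interleaved with any inference steps that lower the energy. The starting point may depend on the data.

\begin{theorem}[Risk Along PC Sweeps]\label{thm:sweep}
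On the event of Theorem~\ref{thm:main}, the following holds for every $\alpha>0$, every PC run, every $t$ and every $\eta\in(0,1]$. If
\[
\alpha^2\ge\frac{c\,B(\theta^{(t)},X^{(t)})^2\min\{1,\hat C_0\}\ln^{22}N}{\eta^2N},
\]
then
\[
R(\theta^{(t)})\le(1+\eta)\hat C_t+\frac{c\ln(1/\delta)}{\eta N}
\le(1+\eta)\hat C_0+\frac{c\ln(1/\delta)}{\eta N}.
\]
\end{theorem}

\begin{proof}
The claim is trivial if $\hat C_t\ge1$. Otherwise $\alpha S(\theta^{(t)})\le\hat C_t\le\min\{1,\hat C_0\}$. The condition on $\alpha$ then bounds the middle term of Theorem~\ref{thm:main} by $\alpha S(\theta^{(t)})$.
\end{proof}

\paragraph{Implication.}
Each sweep tightens a valid risk bound, as envisaged in Theorem~2 of \cite{prada}, provided that the prior is narrow enough. For fixed $B$ and $\eta$, a prior variance of $N^{-1/2}$ up to logarithms suffices. We show next that this exponent is necessary for a certificate that holds uniformly over the weights.

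\section{Validation by Construction: The Exponents Are Optimal}

\subsection{A Scalar Chain and the Feedforward Loss}\label{sec:chain}

Let $x$ be uniform on the standard basis of $\R^{2N}$, and let $y=0$. Give every later layer one unit, with ReLU hidden activations and a linear output. Let $\theta_1$ have entry $0$ at inputs in the sample and $(2N)^{-1/2}$ at the others. With all hidden training activities zero, $\hat R=0$ and $B=1$.

First take $L=3$ and $\theta_2=\theta_3=1$, so that $S(\theta)\le4$. At an unseen input, every state has $\sum_l|e_l|\ge(2N)^{-1/2}$. Hence $R\ge1/(12N)$.

Next let $\theta_1$ be followed by $\lceil\frac12\log_2(2N)\rceil$ weights equal to $2$. Then $S(\theta)=O(\ln N)$. The truncated squared error of the feedforward output is $0$ on the sample and has expectation at least $1/2$. So for the loss used by BP, a bound in terms of $S$ and $B$ requires exponentially many examples in $S$. For the PC energy, $\widetilde O(B^2S^2)$ examples suffice.

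\subsection{Overfitting Through Inference}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is a universal $c'$ such that the following holds for all large $N$, with $\Omega=\exp(c'\sqrt{\ln N\ln\ln N})$. Let $S\ge4$ and $(S^2/N)^{1/3}\le\eta\le1$. There are a distribution and an architecture, with two ReLU hidden layers and one linear output, such that every sample of size $N$ admits $\theta,X$ with $S(\theta)\le S$, $B(\theta,X)=1$, all training energies below $1$, and
\[
R(\theta)\ge(1+\eta)\hat R(\theta,X)+\frac{S^2}{\Omega\,\eta^2N}.
\]
\end{theorem}

Because $\hat R\le1$, smaller values of $\eta$ cannot improve the gap in Theorem~\ref{thm:main} by more than a constant factor.

In the construction, the weights store the sample in an error-correcting code. Inference supplies a proof that the current input belongs to the sample, and the second layer checks it. The ideas of decoding polynomials along lines and of robustly checking an auxiliary proof come from probabilistically checkable proofs \cite{bfls,bghsv}.

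\begin{proof}
Put $r=\lceil\log_2N\rceil$ and $h=2^{\lceil\sqrt{r\log_2r}\rceil}$. For large $N$, $h$ exceeds any fixed power of $r$. If $S/\eta<h^6$, the first chain of Section~\ref{sec:chain} has $\hat R=0$ and $R\ge S^2/(12h^{12}\eta^2N)$, as required. Assume from now on that $S/\eta\ge h^6$.

\step{(i) The code and the data.}
Let $k=h^d$ be the largest power of $h$ with $k\le S/(\eta h^5)$. Then $h\le k\le\sqrt N$ and $d\le\sqrt{r/\log_2r}$. Let $\mathbb F$ be the field with $h$ elements. Let $\mathcal J\subset\mathbb F^d$ be a product grid of side $\lfloor h/(2d)\rfloor$, so that $|\mathcal J|\ge k/(4d)^d$.

Any function $\mathcal J\to\mathbb F$ extends to a polynomial of total degree at most $h-2$. Such a polynomial sums to zero on every affine line, because $\sum_{s\in\mathbb F}s^a=0$ for $0\le a\le h-2$. Compose with a nonzero $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$. It follows that any assignment of bits to $\mathcal J$ extends to a word $\mathbb F^d\to\{0,1\}$ with even sum on every line.

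Let $n$ be the least power of two with $n|\mathcal J|\ge2N$. Then
\[
\max\{k,h^2\}\le2N/k\le n\le\min\{N,\,4(4d)^dN/k\}.
\]
Identify $\mathbb F^d$ with $\mathbb F_2^{r'}$, where $r'=\log_2k$, through a basis $\mathbf b_1,\dots,\mathbf b_{r'}$. Draw $(i,j)$ uniformly from $\{0,1\}^{\log_2n}\times\mathcal J$. Writing $j$ in bits, set $x=(1,i,j)/\sqrt{2r+1}$ and $y=-\gamma$. The scales are
\[
\Delta=\frac{k}{4h^6n},\qquad\gamma^2=\frac\Delta\eta,\qquad\omega=4h\eta\gamma,\qquad\mu^2=\frac\Delta{32r}.
\]
Since $S^2\le\eta^3N$, we have $\Delta\le\gamma^2\le h^{-16}$.

Given the sample, choose words $c_i$ such that, for $j\in\mathcal J$, $c_i(j)=0$ exactly when $(i,j)$ was seen. Write $c_i=c_i'\oplus c_i''$ with all bits of the $c_i'$ independent and uniform. Each of the $k\times n$ matrices $M'=((-1)^{c_i'(v)})$ and $M''=((-1)^{c_i''(v)})$ has independent uniform signs. Such a matrix has norm $O(\sqrt n+\sqrt k)$ with probability at least $0.9$ \cite[Theorem 4.4.5]{vershynin}. Fix a choice for which both norms are $O(\sqrt n)$. With $\mathbf e_i$ the standard basis vector of $\R^n$, put
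\[
o_i=\mathbf 1-\tfrac12(M'+M'')\mathbf e_i\in\{0,1,2\}^k,\qquad\text{so that }o_i\equiv c_i\pmod2 .
\]

\step{(ii) The first layer.}
For integers $0\le u\le r$, linear interpolation gives $(-1)^u=\sum_{s=-1}^{r-1}\chi_s(u-s)_+$ with $|\chi_s|\le4$. Use \emph{data units} $n^{-1/2}(\langle a,i\rangle-s)_+$ for all $a\in\{0,1\}^{\log_2n}$ and $-1\le s<r$. Add data units that copy the constant coordinate and the $j$-coordinates of $x$. The squared weights sum to $O(r^4)$. Scale them by a factor of order $r^{-2}$ so that $\|\theta_1\|_F\le1$.

The vector $n^{-1/2}((-1)^{\langle a,i\rangle})_a$ is the orthogonal Walsh transform of $\mathbf e_i$. Hence a linear map of norm at most $r^3$ recovers $(1,j,\mathbf e_i)$ from the data units. We obtain linear functions $\iota$, $\tilde\jmath_t$ and $z_0\in\R^k$ of their activities, which equal $1$, $j_t$ and $o_i$ when these units have zero prediction error. The maps $\iota$ and $\tilde\jmath_t$ have norm at most $r^3$, and the map $z_0$ has norm $O(r^3\sqrt n)$.

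The first layer also has $r'k$ \emph{witness units} with zero incoming weights. Write their activities as $\mu z_t(v)/\sqrt k$, for $1\le t\le r'$ and $v\in\mathbb F^d$.

\step{(iii) The checking layers.}
Let $[a;b]=(a-b)_++(-a-b)_+$. Let $\varphi(u)$ be the distance from $u$ to $2\mathbb Z$ on $[0,2h]$, and $0$ elsewhere. It is a combination of the functions $(u-s)_+$, $s=0,\dots,2h$, with coefficients of magnitude at most $2$. We implement each threshold $s$ as $s\iota$. Define
\begin{align*}
k\Phi={}&\sum_{t,v}\Big([z_t(v)-z_{t-1}(v);\,2\tilde\jmath_t]+[z_t(v)-z_{t-1}(v+\mathbf b_t);\,2\iota-2\tilde\jmath_t]\Big)\\
&+\sum_{\text{lines }\ell\ni0}\varphi\Big(\sum_{v\in\ell\setminus\{0\}}z_{r'}(v)\Big).
\end{align*}
There are $(k-1)/(h-1)\in[k/h,2k/h]$ lines through $0$. Thus $k\Phi=\sum_\nu\xi_\nu\langle g_\nu,x_1\rangle_+$ has $O(rk)$ terms, with $|\xi_\nu|\le2$ and $\|g_\nu\|^2=O(r^6n+hk/\mu^2)$. Give $\theta_2$ the rows $\omega\|\xi\|g_\nu/k$, and let $\theta_3=\xi^\top/\|\xi\|$. Minimizing over $e_2$ yields
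\begin{equation}\label{eq:three}
E=\min_{e_1}\Big\{\|e_1\|^2+\tfrac12(\gamma+\omega\Phi)^2\Big\}.
\end{equation}
Moreover,
\[
\|\theta_2\|_F^2=O\big(r^2\omega^2(r^6n+hk/\mu^2)\big)=O(r^3h^3\eta k)\le S/4,
\]
so $S(\theta)\le3+S/4\le S$.

\step{(iv) Seen examples have low energy.}
Give the data units zero error, and use the witness
\[
z_t^*(v)=o_i(v+j_1\mathbf b_1+\dots+j_t\mathbf b_t).
\]
All brackets vanish. Each line sum is an integer in $[0,2h]$ congruent to $c_i(j)$ modulo $2$. For a seen example, therefore, $\Phi=0$ and $\|e_1\|^2\le4r\mu^2=\Delta/8$. Complete the state with the optimal $e_2$. Its energy is at most $\gamma^2/2+\Delta/8$.

In this state $\|\theta_1x\|\le1$ and $|\theta_3x_2|=\gamma/2$. Also $|\langle g_\nu,x_1\rangle|=O(h)$, so $\|\theta_2x_1\|=O(\omega rh)\le1$. These training states thus have $B=1$.

\step{(v) Unseen examples have high energy.}
Suppose first that the data units have zero error, and let the witness be arbitrary. Then $\Phi\ge0$. At each stage $t$, one family of brackets has second argument $0$. By the triangle inequality, the brackets at that stage sum to at least $\|z_t-z_t^*\|_1-\|z_{t-1}-z_{t-1}^*\|_1$, where $z_0^*=z_0$. All brackets together therefore sum to at least $\|z_{r'}-z_{r'}^*\|_1$.

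For an unseen example, $\varphi=1$ at each line sum of $z^*_{r'}$. The function $\varphi$ is $1$-Lipschitz and the punctured lines are disjoint. So the line terms sum to at least $k/h-\|z_{r'}-z_{r'}^*\|_1$. Hence $\Phi\ge1/h$ for every witness.

Now let the data units have an error of norm $s$. For a fixed witness, this changes $\Phi$ by
\[
O\big(r^3\sqrt{n/k}+r^4+hr^3\big)\,s\le h^2\sqrt{n/k}\,s .
\]
In \eqref{eq:three}, use $\frac12(\gamma+\omega\Phi)^2\ge\frac12\gamma^2+\gamma\omega\Phi$, the identity $\gamma\omega=4h\Delta$, and
\[
s^2-4h^3\Delta\sqrt{n/k}\,s\ge-4h^6\Delta^2n/k=-\Delta .
\]
We obtain $E\ge\gamma^2/2-\Delta$ for all examples, and $E\ge\gamma^2/2+3\Delta$ for unseen ones. Both lower bounds are below $1$.

\step{(vi) The gap.}
Unseen examples have probability at least $1/2$, so $R\ge\gamma^2/2+\Delta$. By (iv) and $\eta\gamma^2=\Delta$, we have $(1+\eta)\hat R\le\gamma^2/2+3\Delta/4$. The difference is at least
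\[
\frac\Delta4\ge\frac{k^2}{64h^6(4d)^dN}\ge\frac{S^2}{64h^{18}(4d)^d\,\eta^2N}.
\]
Finally, $h^{18}(4d)^d=\exp(O(\sqrt{\ln N\ln\ln N}))$.
\end{proof}

\subsection{Alignment with the Upper Bound}

\begin{itemize}
\item \textbf{The codelength enters quadratically.} With $\eta=1$ and $S=\sqrt N$, Theorem~\ref{thm:lower} gives $R\ge2\hat R+1/\Omega$. A term $S^{2-a}/N$ with fixed $a>0$ cannot account for this gap.
\item \textbf{The cube root is necessary.} Let $4\le S\le\sqrt N$ and $B=1$, and take $\eta=(S^2/N)^{1/3}$. Together with \eqref{eq:opt}, this shows that the worst-case gap is $(S^2/N)^{1/3}N^{\pm o(1)}$. The rate $N^{-1/2}$ fails already for $S=4$.
\item \textbf{The weight decay threshold is optimal.} If $\alpha\le1/(4\Omega\sqrt N)$, the network in the first item has $R\ge2\hat C+1/(2\Omega)$. So the certificate of Theorem~\ref{thm:sweep} fails below $\alpha=N^{-1/2-o(1)}$.
\end{itemize}

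\section{Discussion and Conclusion}

The link between PC and MDL proposed in \cite{prada} holds for networks of any size, with a different complexity term. The proof shows where its exponents come from. To relative accuracy $\eta$, inference acts in about $S/\eta$ directions, and describing the network to accuracy $\varepsilon$ costs about $S/\varepsilon^2$ per direction. The lower bound shows that inference can use all of these directions to recognize the training sample.

\paragraph{Limitations and Future Work.}
Our risk is the truncated PC energy. As the second scalar chain illustrates, low energy need not imply low feedforward error, so we do not claim that PC predicts better than BP. The lower bound applies to bounds that are uniform over the weights, and does not say that training finds the weights constructed. The logarithmic factors are too large for numerical use, and width-dependent bounds may be better for narrow networks. It remains open whether the $N^{o(1)}$ factor can be removed, whether $d_L$ is needed in $S$, and whether smooth activations restore the rate $N^{-1/2}$.

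\appendix

\section{Proof of Lemma~\ref{lem:system}}\label{app:system}

We sample units at a sequence of rates and telescope. Sampling as a covering device is due to Maurey \cite{pisier}, and randomized descriptions of networks appear in \cite{daniely}. The telescoping and its recursive use are modeled on multilevel Monte Carlo \cite{giles} and multilevel Picard iteration \cite{picard}. The differences between consecutive samples carry random signs, which make the description errors cancel.

\begin{proof}
Let $\mathcal H(\varepsilon)$ be the log of the least size of an $\varepsilon$-cover of $\mathcal G$. Until the final step we use only $\kappa\le\frac12$, so no constant depends on $c_0$. By induction on $l$, $\|w_l\|\le\|u_l\|\le2\beta$ on $Q$. Hence $\|Gw\|\le2\beta\sqrt F$, and $\mathcal H(\varepsilon)=0$ for $\varepsilon\ge2\beta\sqrt F$.

Fix $\varepsilon\ge1/Z$, a system and a readout. Put $J=\lceil7\log_2Z\rceil$ and $\Gamma^2=100(J+1)=O(\lambda)$. The accuracy $t>0$ is chosen in step (iv).

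\step{(i) Nested samples.}
For a unit $\nu$, let $\rho_\nu$ be the sum of the squared norms of row $\nu$ of $A$, row $\nu$ of $T$ and column $\nu$ of $G$. Then $\sum_\nu\rho_\nu\le3F$ and $|w_\nu|\le2\beta\sqrt{\rho_\nu}$. Delete the units with $\rho_\nu=0$. Let $\bar\rho_\nu\in[\rho_\nu,2\rho_\nu)$ be an integer power of two, and put $\pi_{\nu j}=\min\{1,2^j\bar\rho_\nu\}$ for $0\le j\le J$.

Give each unit an independent uniform label in $[0,1]$. Let $I_j$ be the set of units whose label is at most $\pi_{\nu j}$. Let $D_j$ be the matrix that keeps the coordinates in $I_j$, in order, and multiplies coordinate $\nu$ by $\pi_{\nu j}^{-1/2}$. Thus $\E D_j^\top D_j=I$. Call $I_j$ \emph{good} if $|I_j|\le m$ and each of $D_jA$, $D_jT$, $GD_j^\top$ has operator norm at most $\Gamma$ and squared Frobenius norm at most $\Gamma^2F$.

All the $I_j$ are good with probability at least $0.9$. To see this, let $W$ be one of $A^\top D_j^\top D_jA$, $T^\top D_j^\top D_jT$ and $GD_j^\top D_jG^\top$. It is a sum of independent matrices $0\preceq W_\nu\preceq I$, with $\E W\preceq I$ and $\operatorname{tr}\E W\le F$. For sums of independent symmetric matrices, \cite[Lemma 3.4]{tropp} states that
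\[
\E\operatorname{tr}\exp(W)\le\operatorname{tr}\exp\Big(\sum_\nu\log\E\exp(W_\nu)\Big).
\]
Since $\log\E\exp(W_\nu)\preceq(\mathrm e-1)\E W_\nu$, this gives $\E\operatorname{tr}(\exp(W)-I)\le5F$. By Markov's inequality,
\[
\Pr(\|W\|>\Gamma^2)\le\frac{5F}{\exp(\Gamma^2)-1},\qquad
\Pr(\operatorname{tr}W>\Gamma^2F)\le\Gamma^{-2}.
\]
Also $\E|I_J|\le6F2^J\le12Z^8$, and the sets are nested. A union bound proves the claim. Separately, $|I_0|\le60F$ with probability at least $0.9$.

\step{(ii) Describing sampled activities.}
We construct a family $\mathcal W$ of maps $Q\to\R^m$, not depending on the system, with
\begin{equation}\label{eq:W}
\ln|\mathcal W|\le\mathcal H\big(t/(\kappa\Gamma)\big)+O(\lambda^2HF\beta^2/t^2).
\end{equation}
For each good $I_j$, it will contain a map $\tilde w^j$ within $10t$ of $w^j=D_jw$. This map will vanish on the padding coordinates and have norm at most $2\Gamma\beta$ on each layer.

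Consider $u^j=D_ju=D_jAq+\kappa\Gamma\,(D_jT/\Gamma)w$. Each layer of $u^j$, and hence of $w^j$, has norm at most $2\Gamma\beta$. The matrix $D_jA$ is $\beta$-local for $v(q)=q$, and $D_jT/\Gamma$ is a readout. Lemma~\ref{lem:linear} and the definition of $\mathcal H$ therefore describe a map $\tilde u$ within $2t$ of $u^j$, at the cost in \eqref{eq:W}.

Next, $w^j_\nu=f^j_\nu(u^j_\nu)$, where $f^j_\nu(s)=\pi_{\nu j}^{-1/2}f_\nu(\pi_{\nu j}^{1/2}s)$ is $1$-Lipschitz and vanishes at $0$. Put $\tau=t/\sqrt H$ and $n_\nu=\lfloor\max_q|u^j_\nu(q)|/\tau\rfloor$. Using $\lfloor a\rfloor\le a^2$ and the Frobenius bounds,
\[
\sum_\nu n_\nu\le4\beta^2\Gamma^2FH/t^2 .
\]
Call $\nu$ \emph{active} if $n_\nu\ge1$. For each active unit, record its position in $\{1,\dots,m\}$ and whether it shares a layer with the previous active unit. Record also its table $\lfloor f_\nu^j(k\tau)/\tau\rfloor$, $|k|\le n_\nu$. The entry at $k=0$ is zero, and consecutive entries differ by at most $1$. So the records cost $O(\lambda\cdot\beta^2\Gamma^2FH/t^2)$, as allowed in \eqref{eq:W}.

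Let $z_\nu(q)$ be $\tau$ times the table entry at the admissible $k$ nearest to $\tilde u_\nu(q)/\tau$. Put $z_\nu=0$ on all other coordinates. Then $|z_\nu-w_\nu^j|\le|\tilde u_\nu-u_\nu^j|+3\tau$, so $z$ is within $5t$ of $w^j$.

The records determine the set of vectors that are supported on active units and have norm at most $2\Gamma\beta$ on each layer. This set contains the restriction of $w^j(q)$ to the active units, which is within $5t$ of $z(q)$. Let $\tilde w^j(q)$ be a point of the set nearest to $z(q)$ in $\|\cdot\|_{(H)}$. It is within $10t$ of $w^j(q)$. We make all choices by fixed rules. For the given system and $j$, the map $\tilde w^j$ then \emph{depends only on $I_j$}.

\step{(iii) Cancellation of errors.}
Let $\Xi_0=I$. For $j\ge1$, let $\Xi_j$ be the diagonal matrix indexed by $I_j$ with the following entries. If $\pi_{\nu,j-1}=1$, the entry is $0$. Otherwise $\pi_{\nu j}=2\pi_{\nu,j-1}$, and the entry is $-1$ for $\nu\in I_{j-1}$ and $+1$ for $\nu\notin I_{j-1}$. Given $I_j$, the nonzero entries are independent uniform signs. Also $D_j^\top D_j-D_{j-1}^\top D_{j-1}=D_j^\top\Xi_jD_j$. With $G_j=GD_j^\top\Xi_j$, we obtain
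\begin{equation}\label{eq:tele}
Gw=\sum_{j=0}^JG_jw^j+G(I-D_J^\top D_J)w .
\end{equation}

Condition on a good $I_j$ and fix $q$. By (N2), $w^j(q)-\tilde w^j(q)=v'+v''$ with $\|v'\|\le10t$ and $\|v''\|_\infty\le10t/\sqrt H$. Both parts are determined by $I_j$ and $q$. We have $\|G_jv'\|\le10\Gamma t$. For $j\ge1$ and $\zeta\in Y_m$, the quantity $\langle\zeta,G_jv''\rangle$ is a Rademacher sum whose squared coefficients total at most $100\Gamma^2t^2/H$. There are $\exp(O(H\lambda))$ triples $(j,q,\zeta)$. By Hoeffding's inequality, with probability at least $0.9$, the sums are $O(\Gamma t\sqrt\lambda)$ for all triples with $I_j$ good. For $j=0$, the bound $|I_0|\le60F\le60H$ gives $\|v''\|=O(t)$ directly. On these events, (N1) shows that $G_j\tilde w^j$ is within $O(\lambda t)$ of $G_jw^j$ for every $j$.

For the last term of \eqref{eq:tele}, write
\[
\langle\zeta,G(I-D_J^\top D_J)w(q)\rangle
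=\sum_{\nu:\,\pi_{\nu J}<1}(G^\top\zeta)_\nu\,w_\nu(q)\Big(1-\frac{\mathbf 1\{\nu\in I_J\}}{\pi_{\nu J}}\Big).
\]
The summands are independent and centered. For these units, $\rho_\nu/\pi_{\nu J}\le2^{-J}$ and $|(G^\top\zeta)_\nu|\le\sqrt{\rho_\nu}$. So each summand is at most $2\beta2^{-J}$ in magnitude. Since $\|G^\top\zeta\|\le1$, the total variance is at most $4\beta^22^{-J}$. Apply Bernstein's inequality, a union bound over $(q,\zeta)$, and (N1). With probability at least $0.9$, the term is at distance
\[
O\big(\beta\sqrt{2^{-J}H\lambda}+\beta2^{-J}H\lambda\big)=O(\sqrt\lambda\,Z^{-2})\le\varepsilon/2
\]
from zero. We have used four events of probability at least $0.9$. Fix labels for which all four hold.

\step{(iv) The recursion.}
The matrix $G_j$ is $2\Gamma\beta$-local for $\tilde w^j$, and $\|G_j\|_F^2\le\Gamma^2F$. Given $\tilde w^j$, Lemma~\ref{lem:linear} describes $G_j\tilde w^j$ to accuracy $t$ at cost $O(\lambda^3HF\beta^2/t^2)$. By \eqref{eq:tele}, the sum of these $J+1$ descriptions is within $\varepsilon/2+O(\lambda^2t)$ of $Gw$. This is at most $\varepsilon$ for $t=\varepsilon/(c_1\lambda^2)$, with $c_1$ a large universal constant. Counting descriptions gives, for a universal $c_2$,
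\[
\mathcal H(\varepsilon)\le(J+1)\,\mathcal H(\vartheta\varepsilon)+\frac{c_2\lambda^8HF\beta^2}{\varepsilon^2},
\qquad\vartheta=\frac1{c_1\lambda^2\kappa\Gamma}.
\]
Choose $c_0$ so small that $\vartheta^2\ge2(J+1)$. This is possible because $\kappa=c_0\lambda^{-3}$ and $J,\Gamma^2=O(\lambda)$. Now induct on the number of multiplications by $\vartheta$ that take $\varepsilon$ above $2\beta\sqrt F$. The result is $\mathcal H(\varepsilon)\le2c_2\lambda^8HF\beta^2/\varepsilon^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We apply chaining to an offset Rademacher process \cite{offset}. Localizing through the square root of the loss is in the spirit of \cite{sst}.

\begin{proof}
Put $\eta'=\eta/3$, and choose $K$ with $\eta'/200<2^{-K}\le\eta'/100$. Fix the sample, let $\xi_i$ be independent uniform signs, and set $W=\sup_\psi\sum_i(\xi_i-\eta')\psi_i^2$.

\step{(i) Energy levels.}
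Let $\gamma$ range over the powers of two in $[N^{-1/2},1]$. The function $\phi_\gamma(s)=\min\{s,\gamma\}^2-\min\{s,\gamma/2\}^2$ is $2\gamma$-Lipschitz and vanishes for $s\le\gamma/2$. Moreover $0\le\psi^2-\sum_\gamma\phi_\gamma(\psi)\le1/N$. For a given $\psi$, write $V=\sum_i\psi_i^2$ and $n_\gamma=|\{i:\psi_i>\gamma/4\}|$. Summing a geometric series gives $\sum_\gamma\gamma^2n_\gamma\le22V$.

\step{(ii) Chaining.}
For $2\le k\le K$, let $h_k\in\R^N$ be $\phi_\gamma$ applied to a cover element within $\gamma2^{-k}$ of $\min\{\psi,\gamma\}$. These radii exceed $N^{-2}$ for large $N$. Put $h_1=0$. Each $h_k$ vanishes where $\psi_i\le\gamma/4$. Hence
\[
\|h_k-h_{k-1}\|\le6\gamma^22^{-k}\sqrt{n_\gamma},\qquad
\|\phi_\gamma(\psi)-h_K\|_1\le2\gamma^22^{-K}n_\gamma .
\]
As $\psi$ varies, the link $v=h_k-h_{k-1}$ takes at most $\exp(2\Lambda8^k/\gamma^2)$ values. There are at most $N\le\exp(\Lambda)$ pairs $(\gamma,k)$. By Hoeffding's inequality, with probability at least $1-\exp(-s)$, every link satisfies $\langle\xi,v\rangle\le\|v\|\sqrt{6\Lambda8^k/\gamma^2+2s}$. On this event, for every $\psi$,
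\begin{align*}
\sum_i\xi_i\psi_i^2
&\le1+44\cdot2^{-K}V+O\Big(\sum_\gamma\gamma\sqrt{n_\gamma}\,\big(\sqrt{\Lambda2^K}+\gamma\sqrt s\big)\Big)\\
&\le1+\tfrac12\eta'V+O\Big(\sqrt V\big(\sqrt{\Lambda\eta^{-1}\ln N}+\sqrt s\big)\Big),
\end{align*}
where the second line uses Cauchy--Schwarz. Subtract $\eta'V$ and maximize over $V$. For a universal $c_3$ and every $s>0$, we get $W\le a+c_3s/\eta$ with probability at least $1-\exp(-s)$, where $a=c_3\Lambda\ln N/\eta^2$. With $\tau=\eta/(4c_3)$, it follows that $\E\exp(2\tau W)\le2\exp(2\tau a)$.

\step{(iii) Symmetrization.}
Let $U=\sup_\psi\sum_i[(1-\eta')\E\psi^2-(1+\eta')\psi_i^2]$, and let $\psi_i'$ denote the values on an independent sample. Jensen's inequality, exchanging the paired examples, and Cauchy--Schwarz give
\[
\E\exp(\tau U)\le\E\exp\Big(\tau\sup_\psi\sum_i\big[(\xi_i-\eta')\psi_i'^2+(-\xi_i-\eta')\psi_i^2\big]\Big)\le\E\exp(2\tau W).
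\]
By Markov's inequality, $U\le2a+\ln(2/\delta)/\tau$ with probability at least $1-\delta$. Divide by $(1-\eta')N$ and use $(1+\eta')/(1-\eta')\le1+\eta$.
\end{proof}

\end{document}
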